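# When Is Averaging Optimal for Shared-Rotation Scalar Quantization? A Threshold at Superpolynomially Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In QUIC-FL, $n$ clients apply one shared rotation to their $d$-dimensional vectors, send the large coordinates exactly, and quantize each remaining coordinate to $b$ bits. The server averages unbiased estimates. With the best quantizer, the Normalized Mean Squared Error (NMSE) is $(\chi^*+o(1))/n$, where $\chi^*$ is the value of QUIC-FL's continuous design problem.

We determine when this can be improved, for a fixed bit budget and outlier threshold and $d\to\infty$. If $n\le d^k$ for a fixed $k$ and the rotation is uniformly random, a polynomial-time server obtains from the same messages an unbiased estimate with NMSE at most $(\chi^*-\delta)/n$ on every input. The constant $\delta>0$ is independent of $n$ and $d$, and we do not compute it. If $n$ is superpolynomial in $d$, no scalar encoders in this format and no server can improve the worst-case constant $\chi^*$.

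## 1 Introduction

In Distributed Mean Estimation (DME), a server estimates the average of $n$ vectors from compressed messages. A standard approach, due to Suresh et al. [1], is to rotate the vectors randomly and then quantize their coordinates.

DRIVE and EDEN [2, 3] give every client its own rotation. QUIC-FL [4] uses one rotation for all clients, so the server inverts it only once. Its Bounded Support Quantization (BSQ) forwards about a $p$ fraction of the rotated coordinates exactly. For the others, it seeks the unbiased $b$-bit quantizer with the least error on a normal input. We write $\chi^*$ for this least error when shared randomness is unlimited.

Later work has largely concerned the rotation and the quantizer. There are sharper guarantees for Hadamard transforms [5, 6] and better rules for choosing the exact coordinates [7]. For one bit, Jiang, Gao and Cai [8] solved the design problem. Evaluating their formula at $p=2^{-9}$ gives $\chi^*\approx1.45$, whereas one-bit EDEN attains $\pi/2-1\approx0.57$ with independent rotations.

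The design problem assumes that the server decodes each message separately and averages. A shared rotation gives reason to question this, because it preserves all inner products between the clients' vectors. Joint decoding is known to help when the vectors are similar or their correlation is known [9, 10, 11]. We ask whether it helps on *all* inputs, against the optimal quantizer, with no side information.

The answer depends on how $n$ compares with $d$. Fix $b\ge1$ and $p\in(0,1)$, and consider one-round protocols with a shared rotation and BSQ messages.

- **Polynomially many clients (Theorem 3.4).** For every fixed $k$, we construct a server that lowers the constant from $\chi^*$ to $\chi^*-\delta$ for all large $d$, all $n\le d^k$ and all inputs. The rotation is uniformly random, the clients use an optimal quantizer, and the estimate stays exactly unbiased.
- **Superpolynomially many clients (Theorem 4.1).** If $\log n/\log d\to\infty$, every protocol with scalar encoders has worst-case constant at least $\chi^*-o(1)$. The encoders may be biased and correlated, and the server is unrestricted.
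- **The gain requires looking across coordinates (Theorem 4.2).** A server that treats each rotated coordinate separately cannot beat $\chi^*$ as $n,d\to\infty$, at any relative rate.

The construction is the main contribution. It covers $n\gg d$, where the server knows the Gram matrix of the inputs only roughly. It is a separation result rather than a practical decoder: $\delta$ may be small, the server is much slower than QUIC-FL's, and we do not claim to match EDEN.

| Encoders | Server | Clients | Worst-case $n\cdot\mathit{NMSE}$ |
|---|---|---|---|
| Optimal unbiased scalar [4, 8] | Averaging | any $n$ | $\chi^*+o(1)$ |
| Optimal unbiased scalar | **Algorithm 1 (new)** | $n\le d^k$ | $\le\chi^*-\delta$ |
| Any scalar | Any | $n=d^{\omega(1)}$ | $\ge\chi^*-o(1)$ (Theorem 4.1) |
| Any | Coordinatewise | $n\to\infty$ | $\ge\chi^*-o(1)$ (Theorem 4.2) |

*Table 1: Shared-rotation BSQ protocols for fixed $b,p$ and $d\to\infty$. The first two rows use a uniformly random rotation.*

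## 2 Preliminaries

**Notation.** Let $G\sim\mathcal N(0,1)$ and $K=2^b$, and define $t$ by $\Pr[|G|\ge t]=p$. The letters $a,c$ index clients and $i$ indexes coordinates. The standard basis of $\mathbb R^n$ is $\{\mathbf e_a\}$, and $\|v\|_\Omega^2=v^\top\Omega v$. Tensors carry the Frobenius norm. The monic Hermite polynomials are $\mathrm{He}_m$.

**Problems and Metrics.** Client $c$ holds $x_c\in\mathbb R^d\setminus\{0\}$. Put $w_c=\|x_c\|$, $u_c=x_c/w_c$ and $Z_c=\sqrt d\,Tu_c$, where $T$ is the shared orthogonal matrix. The NMSE of an estimate $\hat x$ is $\mathbb E\|\hat x-\frac1n\sum_cx_c\|^2$ divided by $\|w\|^2/n$. With $S_i=\sum_cw_cZ_{c,i}$ and $\hat S=n\sqrt d\,T\hat x$,

$$n\cdot\mathit{NMSE}=\frac1{d\|w\|^2}\sum_{i=1}^d\mathbb E(\hat S_i-S_i)^2.\tag{1}$$

**Randomness.** All randomness, including $T$, comes from a seed that is independent of the inputs and known to the server. Private coins can be added to the seed, so our lower bounds cover them. Algorithm 1 uses global shared randomness for $T$ and independent client-specific shared randomness for the quantizers.

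**Protocols.** In a *BSQ protocol*, each client sends one message, which depends on its input and the seed. The message consists of $w_c$ and entries $Y_{c,1},\dots,Y_{c,d}$. If $|Z_{c,i}|\ge t$ then $Y_{c,i}=Z_{c,i}$. Otherwise $Y_{c,i}$ is one of $K$ symbols.

The encoders are *scalar* if, given the seed and $w_c$, each $Y_{c,i}$ is a function of $Z_{c,i}$. This function may vary with $c$ and $i$. The server is *coordinatewise* if $\hat S_i$ depends only on the seed, the norms, and $Y_{1,i},\dots,Y_{n,i}$. QUIC-FL has both properties.

**Quantizers.** An *unbiased quantizer* is a random function $Q$ that takes at most $K$ values on $(-t,t)$, is the identity elsewhere, and satisfies $\mathbb EQ(z)=z$ for all $z$. Let

$$\xi(z)=Q(z)-z,\qquad \chi(Q)=\mathbb E\,\xi(G)^2,\qquad \chi^*=\inf_Q\chi(Q).$$

This is the continuous problem of [4, Appendix D], with the normal density normalized. We call $Q$ a *step quantizer* if it is also nondecreasing and right-continuous on $(-t,t)$, and $\mathbb E\sup_{|z|<t}Q(z)^2<\infty$.

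For a function $\Lambda$, define its $K$-level distortion as

$$\mathcal D(\Lambda)=\inf_{r\in\mathbb R^K}\mathbb E\Big[\min_j(\Lambda(G)-r_j)^2\,\mathbf 1_{|G|<t}\Big].$$

**Lemma 2.1** (Appendix A). *Some step quantizer attains $\chi^*$. Moreover,*

$$\chi^*=\sup_{\lambda\text{ polynomial}}\big\{\mathcal D(\mathrm{id}+\lambda)-\mathbb E\lambda(G)^2\big\}.$$

## 3 The Joint Decoding Algorithm

Section 3.1 explains the plan. Sections 3.2 and 3.3 develop its two tools, and Section 3.4 gives the algorithm and its guarantee.

Throughout, we fix a step quantizer $Q$ and an integer $k\ge1$, and assume $n\le d^k$. The matrix $T$ is uniformly (Haar) distributed, and entry $(c,i)$ is encoded with an independent copy $Q_{c,i}$ of $Q$. Constants depend only on $b,p,k,Q$. All $o(1)$ terms are as $d\to\infty$, uniformly in $n$ and the inputs.

### 3.1 Design Goals

The error of averaging in coordinate $i$ is $\mathcal E_i=\sum_cw_c(Q_{c,i}(Z_{c,i})-Z_{c,i})$. We seek a control variate: a function of the messages whose second moment is $O(\|w\|^2)$ and whose covariance with $\mathcal E_i$ is $\Omega(\|w\|^2)$. Subtracting a small multiple of it lowers the error by a constant factor.

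For orthogonal inputs, an estimate of $\sum_cw_c\mathrm{He}_m(Z_{c,i})$ is a natural candidate. The sum itself has size about $\|w\|$, so quantization noise makes up a constant fraction of its estimate. For identical inputs, however, the sum is $\sqrt n$ times larger, and subtracting it is harmful.

The server therefore first replaces each client's vector by a residual that is nearly orthogonal to most other residuals. It achieves this only up to errors of size $d^{-1/16}$ in the inner products. A harmonic polynomial of degree $m$ raises these errors to the $m$-th power. When $n\le d^k$, a large constant degree makes their total negligible.

### 3.2 Unbiased estimates of polynomials

A message produced by $Q$ yields an unbiased estimate of every polynomial $f$ of its input $z$. Set $\hat f=f(z)$ if $|z|\ge t$, and otherwise set

$$\hat f=f(0)+f'(0)Q(0)+\int_0^zf'(s)\,dQ(s).\tag{2}$$

This Stieltjes integral depends on $z$ only through $Q(z)$, so the server can compute it. For a polynomial $F$ in all the entries $Z=(Z_{c,i})$, define $\hat F$ by applying this rule to the power of each variable in each monomial.

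**Lemma 3.1** (Appendix B). *There are bounded functions $\kappa_1,\kappa_2,\dots$, vanishing outside $(-t,t)$, such that every $F$ of degree at most $m$ satisfies $\mathbb E[\hat F\mid Z]=F(Z)$ and*

$$\operatorname{Var}(\hat F\mid Z)\le C_m\sum_{j=1}^m\|\nabla^jF(Z)\|^2,\qquad \mathbb E[\mathcal E_i\hat F\mid Z]=\sum_aw_a\sum_{j=1}^m\frac{\kappa_j(Z_{a,i})}{j!}\,\partial_{a,i}^jF(Z).$$

The next lemma supplies two ways to correlate with the quantization error. For a single input $G$, let

$$\gamma_m=\mathbb E\big[\xi(G)\,\widehat{\mathrm{He}_m}\big],\qquad \psi_m(Q)=\mathbb E\big[\xi(G)\,\mathrm{He}_m(G)\mid Q\big].$$

**Lemma 3.2** (Appendix B). *We have $\gamma_m\ne0$ for infinitely many $m$. Also, for some $m'\ge1$, the variable $\psi_{m'}(Q)$ has mean zero and finite, positive variance.*

Set $q=16k+2$. Fix $m>q$ with $\gamma:=\gamma_m\neq0$. Fix $m'$ as in the lemma, and write $\psi=\psi_{m'}$ and $\beta=\mathbb E\psi(Q)^2>0$.

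### 3.3 Decorrelating the clients

The server approximates the rows of $(I+\Sigma)^{-1}$, where $\Sigma$ is the Gram matrix of the normalized inputs. Row $c$ minimizes $B^\top(I+\Sigma)B-2B[c]$, and the server descends this objective greedily. Each round reads fresh coordinates of the messages already received, so no interaction is needed.

Let $\varepsilon=d^{-1/16}$ and start with $B_c=\mathbf e_c/2$. A round consists of the following steps.

1. Let $\mathcal V=\{\mathbf e_a,B_a:a\le n\}$. Take the next $\lceil1/\varepsilon\rceil$ groups of $\lceil\varepsilon^{-3}\rceil$ coordinates.
2. For every sum or difference $v$ of two members of $\mathcal V$, estimate $(\sum_av[a]Z_{a,i})^2$ as in Section 3.2. Average within each group, and let $\tilde\sigma(v)$ be the median of the group averages.
3. For each $c$ and $v\in\mathcal V$, compute
$$\tilde g_c(v)=\langle v,B_c\rangle+\tfrac14\big(\tilde\sigma(v+B_c)-\tilde\sigma(v-B_c)\big)-v[c].$$
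Let $\mathcal S$ be the set of clients with $|\tilde g_c(v)|\le2\varepsilon$ for all $v\in\mathcal V$.
4. If $\sum_{c\notin\mathcal S}w_c^2\le\varepsilon\|w\|^2$, stop. Otherwise, for every $c\notin\mathcal S$, choose a violating $v$ and subtract $\frac\varepsilon4\operatorname{sign}(\tilde g_c(v))\,v$ from $B_c$.

The procedure *aborts* if some $\|B_c\|$ exceeds $2$, or if it has not stopped after $\lceil2\varepsilon^{-3}\rceil+1$ rounds. It reads $O(\varepsilon^{-7})\le\sqrt d$ coordinates, which we call *pilot* coordinates.

Let $d'$ be the number of remaining coordinates, and let $P$ project onto the orthogonal complement of the pilot rows of $T$. Define

$$y_c=\sqrt{d/d'}\,Pu_c,\qquad \Omega=I+(\langle y_a,y_c\rangle)_{a,c}.$$

**Lemma 3.3** (Appendix C). *Except with probability $\exp(-d^{1/16}/C)$, the procedure stops without aborting and the following hold.*

- **(P1)** *For all $c$: $\big|\|y_c\|^2-1\big|\le\varepsilon$, $\ \|B_c\|_\Omega\le3$, and $\|B_c\|_\Omega^2-2B_c[c]\le-\frac12+\varepsilon$.*
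- **(P2)** *For all $c\in\mathcal S$ and $v\in\mathcal V$: $\ |v^\top\Omega B_c-v[c]|\le4\varepsilon$.*

### 3.4 Putting it all together

Rotated vectors are uniform on a sphere rather than normal. When $n\gg d$, even a bias of order $1/d$ per client can dominate the error. We therefore replace $\mathrm{He}_m$ by its spherical analogue, the homogeneous harmonic (Gegenbauer) polynomial on $\mathbb R^{d'}$ given by

$$W_{m,i}(\zeta)=\sum_{0\le l\le m/2}\frac{(-1)^l\,m!}{2^l\,l!\,(m-2l)!}\;\zeta_i^{m-2l}\prod_{j=1}^l\frac{\|\zeta\|^2}{d'+2m-2-2j}.\tag{3}$$

Inside $W_{m,i}$ and $W_{m',i}$, each $Z_a$ is restricted to the non-pilot coordinates.

> **Algorithm 1.** The constants $\alpha_1,\alpha_2$ are fixed in Appendix D.
>
> **Client $c$:**
> 1. Compute $Z_c$. Send $w_c$, the coordinates with $|Z_{c,i}|\ge t$, and the index of the value $Q_{c,i}(Z_{c,i})$ for every other $i$.
>
> **Server:**
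>
> 2. Set $\hat S_i=\sum_cw_cQ_{c,i}(Z_{c,i})$ for all $i$.
> 3. Run the procedure of Section 3.3. If it aborts, go to line 5.
> 4. For each non-pilot $i$, subtract $\alpha_1\hat F_i+\alpha_2\Psi_i$ from $\hat S_i$, where
> $$F_i=\sum_{c\in\mathcal S}w_cW_{m,i}\Big(\sum_aB_c[a]Z_a\Big),\qquad H_{c,i}=W_{m',i}\Big(-\sum_{a\ne c}B_c[a]Z_a\Big),\qquad \Psi_i=\sum_cw_c\,\psi(Q_{c,i})\,\hat H_{c,i}.$$
> 5. Output $\hat x=T^{-1}\hat S/(n\sqrt d)$.

The two corrections cover complementary cases. If the $B_c$ stay close to their initial values, $\hat F_i$ correlates with the error. If they move away, the other clients must predict client $c$, and then $\Psi_i$ correlates with the error. One fixed combination handles both.

**Theorem 3.4** (Appendix D). *Fix $b\ge1$, $p\in(0,1)$, $k\ge1$ and a step quantizer $Q$. There are $\delta>0$ and $d_0$ such that, for all $d\ge d_0$, all $n\le d^k$ and all nonzero inputs, Algorithm 1 with a uniformly random rotation is unbiased and satisfies*

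$$\mathit{NMSE}\le\frac{\chi(Q)-\delta}{n}.$$

*In particular, with the quantizer of Lemma 2.1, $\mathit{NMSE}\le(\chi^*-\delta)/n$.*

All polynomials involved have constant degree. The server thus uses $d^{O(1)}$ arithmetic operations, with an exponent that depends on $k$ and $Q$.

## 4 Lower Bounds

The gain in Theorem 3.4 must vanish as $k$ grows. Both bounds below allow any distribution of the shared orthogonal matrix, including Hadamard transforms, and neither assumes unbiasedness. They are proved in Appendix E.

**Theorem 4.1.** *Fix $b\ge1$, $p\in(0,1)$ and $\eta>0$. There are $k$ and $d_0$ such that, for $d\ge d_0$ and $n\ge d^k$, every BSQ protocol with scalar encoders has $\mathit{NMSE}\ge(\chi^*-\eta)/n$ on some unit input vectors.*

**Theorem 4.2.** *Fix $b\ge1$, $p\in(0,1)$ and $\eta>0$. If $\min(n,d)$ is large enough, every BSQ protocol with a coordinatewise server has $\mathit{NMSE}\ge(\chi^*-\eta)/n$ on some unit input vectors.*

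Let $V(n,d)$ be the infimum, over BSQ protocols with scalar encoders, of the worst-case value of $n\cdot\mathit{NMSE}$.

**Corollary 4.3.** *Fix $b\ge1$ and $p\in(0,1)$, and let $n=n(d)$. As $d\to\infty$,*

$$V(n,d)\to\chi^*\quad\Longleftrightarrow\quad \frac{\log n}{\log d}\to\infty .$$

*Proof.* Averaging with the quantizer of Lemma 2.1 gives $V\le\chi^*+o(1)$, because $\mathbb E\xi(z)^2$ is bounded and a uniformly rotated coordinate converges to $G$ in total variation. If $\log n/\log d\to\infty$, Theorem 4.1 gives the matching bound. Otherwise, $n\le d^k$ along a subsequence for some $k$, and on it Theorem 3.4 gives $V\le\chi^*-\delta$. ∎

We do not determine the value of $V$ in the polynomial regime. It also remains open whether a gain is possible with near-linear decoding time or with a single Hadamard transform.

## 5 Related Works

**Unbiased quantization.** Ben-Basat, Mitzenmacher and Vargaftik [12] studied how shared randomness helps in sending one number. The problem defining $\chi^*$ is from [4]. For one bit, [8] gives the optimal quantizer and a dual witness in closed form. Lemma 2.1 provides the existence and duality statements that we need for every $b$. Its proof starts from the idea in [4] of rounding to a finite grid. The threshold integral behind (2) appears, for $f(z)=z$, in [8].

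**Correlation-aware DME.** Jhunjhunwala et al. [9] and Jiang, Sharma and Joshi [10] modify the server to exploit correlations among sparsified vectors. These are the closest precedents for our decoder. Correlated quantization [13] and collaborative compressors [11] coordinate the encoders. The improvements in these works depend on the similarity of the inputs or on knowledge of their correlation. Theorem 3.4 needs neither, and its baseline is the optimal unbiased quantizer.

**Information bounds.** The order $\Omega(1/n)$ is known [1], and Kipnis and Duchi [14] study exact constants for one-bit location estimation. Our Lemma E.1 is a variant of the van Trees argument [15], which [16] applies under communication constraints. The principle that efficient estimators of linear functionals in nonparametric models behave as averages of unbiased estimates is classical [17]. Theorem 4.1 needs a quantitative form of it in growing dimension, for a server that sees all coordinates.

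**Tools.** Polynomial control variates are standard in Monte Carlo integration [18]. Section 3.3 is a form of matching pursuit [19], with sample splitting and median-of-means estimates. Its dictionary includes the other rows' current iterates, which is what controls the inner products between residuals.

## Appendix A: Analysis of the Quantizer Design Problem

We prove Lemma 2.1.

**Weak duality.** Let $Q$ be unbiased and $\mathbb E\lambda(G)^2<\infty$. Since $\mathbb E[\xi(G)\mid G]=0$,

$$\chi(Q)=\mathbb E\big[(Q(G)-G-\lambda(G))^2\mathbf 1_{|G|<t}\big]-\mathbb E\big[\lambda(G)^2\mathbf 1_{|G|<t}\big]\ge\mathcal D(\mathrm{id}+\lambda)-\mathbb E\lambda(G)^2 .$$

**A finite problem.** Take the grid of spacing $\tau=t/N$ in $[-t,t]$. Round $z$ to $\tilde z=\tau\lfloor z/\tau+U\rfloor$, with $U$ uniform on $[0,1)$. Give each grid point $z$ the weight $\nu(z)=\Pr[|G|<t,\ \tilde G=z]\ge\tau/C$, and work in $L^2(\nu)$.

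Let $\mathcal K$ be the set of grid functions with at most $K$ values. The convex hull $\mathcal C$ of $\{f\in\mathcal K:\|f\|\le1\}$ is compact and contains a neighborhood of $0$. Let $\rho$ be the least positive number with $\mathrm{id}\in\rho\,\mathcal C$. Then $\mathrm{id}=\mathbb Eg$ for a finitely supported random $g\in\mathcal K$ with $\|g\|\le\rho$. Stochastic rounding to $\pm t$ shows that $\rho\le t$.

With $g$ independent of $U$, the quantizer $Q_N(z)=g(\tilde z)$ is unbiased, and

$$\chi(Q_N)\le\rho^2-\sigma^2,\qquad\text{where }\sigma^2=\mathbb E[G^2\mathbf 1_{|G|<t}].$$

A supporting hyperplane of $\mathcal C$ at $\mathrm{id}/\rho$ gives a grid function $\Lambda$ with

$$\langle\Lambda,\mathrm{id}\rangle=\rho^2,\qquad \langle\Lambda,f\rangle\le\rho\|f\|\quad\text{for all }f\in\mathcal K.\tag{4}$$

Taking for $f$ the $\pm1$-valued sign of $\Lambda$ gives $\sum_z\nu(z)|\Lambda(z)|\le t$.

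**Strong duality.** Put $\bar\Lambda(z)=\mathbb E\Lambda(\tilde z)$ on $(-t,t)$. In this paragraph, norms refer to the normal measure restricted to that interval.

Let $f$ have at most $K$ values there. For each grid point $z$, draw $G_z$ from the law of $G$ given $|G|<t$ and $\tilde G=z$. Applying (4) to $z\mapsto f(G_z)$ and using Jensen's inequality gives $\langle\bar\Lambda,f\rangle\le\rho\|f\|$. Hence $\mathcal D(\bar\Lambda)\ge\|\bar\Lambda\|^2-\rho^2$. Also $\langle\bar\Lambda,\mathrm{id}\rangle\ge\rho^2-\tau t$, because $|G-\tilde G|\le\tau$. Therefore $\lambda=(\bar\Lambda-\mathrm{id})\mathbf 1_{(-t,t)}$ satisfies

$$\mathcal D(\mathrm{id}+\lambda)-\mathbb E\lambda(G)^2\ \ge\ 2\langle\bar\Lambda,\mathrm{id}\rangle-\rho^2-\sigma^2\ \ge\ \chi(Q_N)-2\tau t .$$

Together with weak duality, this shows that $\chi(Q_N)\to\chi^*$ and that the supremum over square-integrable $\lambda$ is $\chi^*$. The objective is continuous in $L^2$, since $\sqrt{\mathcal D}$ is a distance to a set. Polynomials are dense, which proves the formula.

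**Monotonicity.** By (4), $\|\Lambda-f\|^2\ge\|\Lambda\|^2-\rho^2$ for $f\in\mathcal K$. Every realization of $g$ attains equality, since $\langle\Lambda,g\rangle$ is at most $\rho^2$ and has mean $\rho^2$. So $g$ is a best approximation of $\Lambda$ in $\mathcal K$.

It follows that $g(z)$ is a value of $g$ nearest to $\Lambda(z)$, and that each value is the mean of $\Lambda$ on its cell. There are no ties between distinct values: moving a tied point would give a best approximation with a value that is not the mean of its cell. Thus $g$ is a nondecreasing function of $\Lambda$.

Put $s(z)=\mathbb Eg(z)^2$. Averaging $(\Lambda(z)-g(z))^2\le(\Lambda(z)-g(z'))^2$ gives

$$s(z)-s(z')\le2\Lambda(z)(z-z').\tag{5}$$

Adding (5) to the same inequality with $z,z'$ exchanged shows that $\Lambda$ is nondecreasing. Hence so are $g$ and $Q_N$.

**Passing to the limit.** By (5), the total variation of $s$ is at most $4\tau\sum_z|\Lambda(z)|\le C$. Also $\min s\le t^2/(1-p)$. So $\mathbb E\sup_{|z|<t}Q_N(z)^2\le s(-t)+s(t)\le C$, uniformly in $N$.

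Describe $Q_N$ by $K$ ordered values and $K-1$ thresholds in $[-t,t]$. The laws of these parameters are tight. Let $Q$ correspond to a subsequential limit. For all but countably many $z$, $Q_N(z)\to Q(z)$ in distribution. The second-moment bound gives $\mathbb EQ(z)=z$ at these points, and monotonicity extends this to all of $(-t,t)$. Fatou's lemma gives $\mathbb E\sup_{|z|<t}Q(z)^2\le C$ and $\chi(Q)\le\chi^*$. ∎

## Appendix B: Analysis of the Polynomial Estimates

**Proof of Lemma 3.1.** We have $\mathbb EQ(0)=0$, and the expectation of the measure $dQ$ on $(-t,t)$ is Lebesgue measure. So (2) is unbiased. It is linear in $f$, maps $1$ to $1$, and maps the identity to $Q(z)$.

For an input $z$, let $\xi_j(z)$ be the estimate of the polynomial $s\mapsto(s-z)^j$. Then $\xi_0=1$ and $\xi_1=\xi$. For $j\ge1$, $\xi_j(z)$ has mean zero, vanishes for $|z|\ge t$, and is bounded by $C_j(1+\sup_{|s|<t}|Q(s)|)$. Set $\kappa_j(z)=\mathbb E[\xi_1(z)\xi_j(z)]$.

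Expand $F$ around the true $Z$. By linearity,

$$\hat F=\sum_\alpha\frac{\partial^\alpha F(Z)}{\alpha!}\prod_{(c,i)}\xi_{\alpha_{c,i}}(Z_{c,i}),\tag{6}$$

where the factor $(c,i)$ uses $Q_{c,i}$. Given $Z$, terms whose multi-indices have different supports are orthogonal. At most $2^m$ multi-indices share a support. This gives the mean and the variance bound. Only terms supported on the single entry $(a,i)$ correlate with that entry's error, which gives the last identity. ∎

**Proof of Lemma 3.2.** By (2), there is a signed measure $\mu$ on $[-t,t]$ with $\mathbb E[\xi(G)\hat f]=\int f'\,d\mu$ for all polynomials $f$. Its total variation is at most $3\,\mathbb E[|\xi(G)|\sup_{|s|<t}|Q(s)|]<\infty$. Taking $f=\mathrm{id}$ shows that its total mass is $\chi(Q)>0$. Since $\mathrm{He}_{l+1}'=(l+1)\mathrm{He}_l$,

$$\sum_{l\ge0}\frac{\gamma_{l+1}}{(l+1)!}s^l=\int e^{sz-s^2/2}\,d\mu(z).$$

The right side is nonzero at $s=0$. It tends to $0$ as $s\to\infty$, because $\mu$ has bounded support. It is therefore not a polynomial, so infinitely many $\gamma_m$ are nonzero.

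For each realization of $Q$, the function $\xi$ vanishes outside $(-t,t)$ and is nonzero almost everywhere inside. It is not constant, so it has a nonzero Hermite coefficient of positive degree. Hence some $\psi_{m'}(Q)$ with $m'\ge1$ is nonzero with positive probability. Its mean is zero by unbiasedness, and its variance is finite by Cauchy–Schwarz. ∎

## Appendix C: Analysis of the Decorrelation Procedure

We prove Lemma 3.3. Let $P_\rho$ project onto the orthogonal complement of the rows of $T$ read in rounds $1,\dots,\rho$. Let $\Sigma_\rho$ be the Gram matrix of the vectors $P_\rho u_c$, and put

$$\Omega_\rho=I+\Sigma_\rho,\qquad L_c^\rho(B)=\|B\|_{\Omega_\rho}^2-2B[c].$$

The matrices $\Omega_\rho$ decrease in the semidefinite order. Thus $-1\le L_c^\rho\le L_c^{\rho-1}$, and $L_c^0(\mathbf e_c/2)=-1/2$.

Call round $\rho$ *good* if $|\tilde\sigma(v)-v^\top\Sigma_\rho v|\le\varepsilon$ for every queried $v$, and if for every $a$ each group average of $Z_{a,i}^2$ is at most $2$.

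**Progress in good rounds.** If $L_c^\rho(B_c)\le-1/2$, then $\|B_c\|_{\Omega_\rho}^2\le2B_c[c]\le2\|B_c\|_{\Omega_\rho}$. So while this holds for all $c$, every $v\in\mathcal V$ has $\|v\|_{\Omega_\rho}\le2$.

In a good round, $\tilde g_c(v)$ is within $\varepsilon/2$ of $v^\top\Omega_\rho B_c-v[c]$. An update therefore changes $L_c^\rho$ by at most

$$-2\cdot\frac\varepsilon4\cdot\varepsilon+4\Big(\frac\varepsilon4\Big)^2=-\frac{\varepsilon^2}4 .$$

By induction, as long as the rounds are good, the bound $L_c^\rho(B_c)\le-1/2$ persists and each $B_c$ is updated at most $2\varepsilon^{-2}$ times. A round that does not stop updates clients carrying more than an $\varepsilon$ fraction of $\|w\|^2$. There are at most $2\varepsilon^{-3}$ such rounds, so the procedure does not abort.

**Rounds are good with high probability.** Condition on the rows of $T$ and the quantizers used in earlier rounds, and suppose those rounds were good. Fix a queried $v$, or $v=\mathbf e_a$. Then $\|v\|_{\Omega_{\rho-1}}\le4$. Put $f_i=(\sum_av[a]Z_{a,i})^2$ and $s=\lceil\varepsilon^{-3}\rceil$.

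The rows in each new group span a uniformly random $s$-dimensional subspace of the range of $P_{\rho-1}$. That range has dimension at least $d-\sqrt d$. We use the following bound [20]: for $0<\eta<1$, the squared length of the projection of a fixed vector onto such a subspace is within a factor $1\pm\eta$ of its mean, except with probability $2e^{-s\eta^2/12}$.

Take $\eta=\varepsilon/100$. Except with probability $e^{-1/(C\varepsilon)}$, every group average of $f_i$ is within $\varepsilon/4$ of $v^\top\Sigma_{\rho-1}v$. In that case

$$v^\top(\Sigma_{\rho-1}-\Sigma_\rho)v=\frac1d\sum_{i\text{ in round }\rho}f_i=O(d^{-1/2}).$$

Now also condition on such a $T$. By Lemma 3.1, $\hat f_i$ has variance $O(1+f_i)$, independently across $i$. The noise in a group average thus has variance $O(\varepsilon^3)$, and exceeds $\varepsilon/2$ with probability $O(\varepsilon)$. By Hoeffding's inequality, the median is within $\varepsilon$ of $v^\top\Sigma_\rho v$, except with probability $e^{-1/(C\varepsilon)}$. There are $d^{O(1)}$ queries and rounds, so a union bound applies.

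**Conclusion.** Suppose all rounds are good and the last is $\rho$. Then $\|P_\rho u_c\|^2\ge1-2/\sqrt d$. Also $\Omega=I+(d/d')\Sigma_\rho$. Replacing $\Omega_\rho$ by $\Omega$ changes each bilinear form on $\mathcal V$ by $O(d^{-1/2})=o(\varepsilon)$. This gives (P1), and the definition of $\mathcal S$ gives (P2). ∎

## Appendix D: Algorithm 1's NMSE Proof

Normalize $\|w\|=1$. Condition on the *pilot history*, meaning the pilot rows of $T$ and the pilot quantizers. The remaining rows form a uniformly random isometry $T'$ from the range of $P$ to $\mathbb R^{d'}$, and the remaining quantizers are still independent. Write $Z(y)=\sqrt{d'}\,T'y$, so that the non-pilot part of $Z_c$ is $Z(y_c)$.

Until the final proof, assume that the conclusion of Lemma 3.3 holds, and fix a non-pilot coordinate $i$. Define

$$r_c=\sum_aB_c[a]y_a,\qquad h_c=\tfrac12\mathbf e_c-B_c,\qquad \Delta_c=\|h_c\|_\Omega\le4,\qquad \Delta^2=\sum_cw_c^2\Delta_c^2 .$$

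**Facts about the sphere.** Let $f$ be a homogeneous harmonic polynomial of degree $l$, and let $u$ be a unit vector. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials [21, Chapter 2] state that

$$\mathbb E[f(Z(r))\mid Z(u)]=\Pi_l(u,r)\,f(Z(u)),\qquad \Pi_l(u,r)=\mathbb E\big(\langle u,r\rangle+\sqrt{-1}\,\|r_\perp\|\,U\big)^l.\tag{7}$$

Here $r_\perp=r-\langle u,r\rangle u$, and $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d'-1}$. Since $\mathbb E|U|^j=O(d^{-j/2})$, for bounded $\|r\|$ and fixed $l$ we get

$$|\Pi_l(u,r)|\le C(|\langle u,r\rangle|+\varepsilon)^l,\qquad \Pi_l(u,r)=\langle u,r\rangle^l+o(1).\tag{8}$$

Every partial derivative of $W_{m,i}$ is homogeneous and harmonic. By (3), $W_{m,i}$ is a polynomial with bounded coefficients in $\zeta_i$ and $\|\zeta\|^2/d'$. On the sphere $\|\zeta\|^2=d'$, all derivative tensors of positive order of these two functions have norm at most $2$. The chain rule gives

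$$\mathbb E\|\nabla^jW_{m,i}(Z(u))\|^2\le C\qquad(0\le j\le m).\tag{9}$$

When $\|\zeta\|^2/d'=1+o(1)$, formula (3) also shows that $\partial_i^jW_{m,i}(\zeta)=\mathrm{He}_m^{(j)}(\zeta_i)+o(1)$, uniformly for bounded $\zeta_i$. The same facts hold for $m'$. Finally, (P1) and the explicit density of a spherical coordinate show that $Z_{c,i}$ converges to $G$ in total variation.

**Lemma D.1.** *For all real numbers $(\omega_c)_{c\in\mathcal S}$,*

$$\sum_{c,c'\in\mathcal S}\omega_c\omega_{c'}\big(\langle B_c,B_{c'}\rangle^q+\langle r_c,r_{c'}\rangle^q\big)\le C\sum_{c\in\mathcal S}\omega_c^2 .$$

*Proof.* Let $\Gamma_{cc'}=B_c^\top\Omega B_{c'}=\langle B_c,B_{c'}\rangle+\langle r_c,r_{c'}\rangle$. Applying (P2) to $c'$ with $v=B_c$ gives $|\Gamma_{cc'}|\le|B_c[c']|+4\varepsilon$. We have $\|B_c\|\le3$, and the assumption $n\le d^k$ gives

$$n\varepsilon^q\le\varepsilon^2.\tag{10}$$

So the symmetric matrix $(\Gamma_{cc'}^q)_{c,c'\in\mathcal S}$ has bounded absolute row sums, and hence bounded operator norm. Expanding binomially,

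$$\sum_{c,c'}\omega_c\omega_{c'}\Gamma_{cc'}^q=\sum_{j=0}^q\binom qj\Big\|\sum_c\omega_c\,B_c^{\otimes j}\otimes r_c^{\otimes(q-j)}\Big\|^2 .$$

Keeping only $j=0$ and $j=q$ proves the claim. ∎

**Lemma D.2.** *$\mathbb E\hat F_i^2\le C$ and $\mathbb E\Psi_i^2\le C$.*

*Proof.* For $0\le j\le m$, the chain rule and (7)–(9) give

$$\begin{aligned}\mathbb E\|\nabla^jF_i\|^2&=\sum_{c,c'\in\mathcal S}w_cw_{c'}\langle B_c,B_{c'}\rangle^j\;\mathbb E\big\langle\nabla^jW_{m,i}(Z(r_c)),\nabla^jW_{m,i}(Z(r_{c'}))\big\rangle\\&\le C\sum_{c,c'\in\mathcal S}w_cw_{c'}|\langle B_c,B_{c'}\rangle|^j\big(|\langle r_c,r_{c'}\rangle|+\varepsilon\big)^{m-j}\\&\le C\sum_{c,c'\in\mathcal S}w_cw_{c'}\big(\langle B_c,B_{c'}\rangle^q+\langle r_c,r_{c'}\rangle^q+\varepsilon^q\big).\end{aligned}$$

The last step uses that $q$ is even, $m>q$, and the inner products are bounded. Lemma D.1 and (10) bound this by a constant. Lemma 3.1 then gives the first claim.

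Put $y_c'=\sum_{a\ne c}h_c[a]y_a$. Then $H_{c,i}=W_{m',i}(Z(y_c'))$ and $\|y_c'\|\le3\Delta_c$. By (9), homogeneity and Lemma 3.1, $\mathbb E\hat H_{c,i}^2\le C$.

The polynomial $H_{c,i}$ involves no entry of client $c$. Given $Z$, expansion (6) therefore writes $\psi(Q_{c,i})\hat H_{c,i}$ as $\sum_AX_{c,A}$. Here $A$ ranges over sets of at most $m'+1$ entries that contain $(c,i)$. The term $X_{c,A}$ depends only on the quantizers in $A$ and has mean zero in each of them. Terms with different $A$ are orthogonal, and each $A$ occurs for at most $m'+1$ clients. Thus

$$\mathbb E\Psi_i^2\le(m'+1)\,\beta\sum_cw_c^2\,\mathbb E\hat H_{c,i}^2\le C.\qquad∎$$

**Lemma D.3.** *For some constant $C_1$, $\ \big|\mathbb E[\mathcal E_i\hat F_i]-2^{-m}\gamma\big|\le C_1\Delta+o(1)$.*

*Proof.* By Lemma 3.1, $\mathbb E[\mathcal E_i\hat F_i]=\sum_a\sum_{c\in\mathcal S}w_aw_cJ_{ac}$, where

$$J_{ac}=\sum_{j=1}^m\frac{B_c[a]^j}{j!}\,\mathbb E\big[\kappa_j(Z_{a,i})\,\partial_i^jW_{m,i}(Z(r_c))\big].$$

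*Terms with $a\ne c$.* Property (P2) with $v=\mathbf e_a$ gives $|\langle y_a,r_c\rangle|\le|B_c[a]|+4\varepsilon$. Also $|B_c[a]|\le\Delta_c$. Applying (7)–(9) with $u=y_a/\|y_a\|$,

$$|J_{ac}|\le C(|B_c[a]|+\varepsilon)^m\le C\big(\Delta_cB_c[a]^q+\varepsilon^q\big).$$

The terms $\varepsilon^q$ contribute $o(1)$, by (10). For the others, Cauchy–Schwarz over $a$ and Lemma D.1 with $\omega_c=w_c\Delta_c$ give

$$\sum_aw_a\sum_{c\in\mathcal S}w_c\Delta_cB_c[a]^q\le\Big\|\sum_{c\in\mathcal S}w_c\Delta_cB_c^{\otimes q}\Big\|\le C\Delta .$$

*Terms with $a=c$.* We have $|B_c[c]-\frac12|\le\Delta_c$ and $\|r_c-y_c/2\|\le\Delta_c$. The function $\partial_i^jW_{m,i}(Z(r))$ is a polynomial with bounded coefficients in $Z(r)_i$ and $\|r\|^2$. Moreover, $Z(r)_i$ has bounded moments and $\mathbb E(Z(r)_i-Z(r')_i)^2=\|r-r'\|^2$. By Cauchy–Schwarz, replacing $B_c[c]$ by $\frac12$ and $r_c$ by $y_c/2$ changes $J_{cc}$ by $O(\Delta_c)$.

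By homogeneity, the resulting expression is

$$2^{-m}\sum_{j=1}^m\frac{\mathbb E[\kappa_j(Z_{c,i})\,\partial_i^jW_{m,i}(Z(y_c))]}{j!}=2^{-m}\sum_{j=1}^m\frac{\mathbb E[\kappa_j(G)\,\mathrm{He}_m^{(j)}(G)]}{j!}+o(1).$$

The last sum equals $\gamma$, by Lemma 3.1 for one variable. To finish, use $\sum_{c\in\mathcal S}w_c^2\ge1-\varepsilon$ and $\sum_cw_c^2\Delta_c\le\Delta$. ∎

**Lemma D.4.** *$\mathbb E[\mathcal E_i\Psi_i]\ge\beta\Delta^{2m'}-o(1)$.*

*Proof.* Let $\pi_c=\langle y_c,y_c'\rangle$. Then $h_c^\top\Omega\mathbf e_c=\Omega_{cc}h_c[c]+\pi_c$ and $\Omega_{cc}=2+O(\varepsilon)$. Substituting $B_c=\frac12\mathbf e_c-h_c$ gives

$$\|B_c\|_\Omega^2-2B_c[c]=-\tfrac12+\Delta_c^2-\pi_c+O(\varepsilon).$$

By (P1), $\pi_c\ge\Delta_c^2-O(\varepsilon)$.

In the decomposition used for Lemma D.2, only the terms with $A=\{(c,i)\}$ correlate with $\mathcal E_i$. Let $\varphi(z)=\mathbb E[\psi(Q)\xi(z)]$. This function is bounded, vanishes outside $(-t,t)$, and satisfies $\mathbb E[\varphi(G)\mathrm{He}_{m'}(G)]=\beta$. By (7) and (8),

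$$\mathbb E[\mathcal E_i\Psi_i]=\sum_cw_c^2\,\mathbb E\big[\varphi(Z_{c,i})\,W_{m',i}(Z(y_c'))\big]=\beta\sum_cw_c^2\pi_c^{m'}+o(1).$$

Now $\pi_c^{m'}\ge\Delta_c^{2m'}-o(1)$, and Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.4.** Let $\gamma_*=2^{-m}|\gamma|$. Choose a constant $A>0$ such that

$$\gamma_*-C_1s+A\beta s^{2m'}\ge\gamma_*/2\qquad\text{for all }s\in[0,4].$$

Put $\Xi_i=\operatorname{sign}(\gamma)\hat F_i+A\Psi_i$. Lemmas D.2–D.4 give $\mathbb E[\mathcal E_i\Xi_i]\ge\gamma_*/2-o(1)$ and $\mathbb E\Xi_i^2\le C_2$ for a constant $C_2$.

Set $\alpha=\gamma_*/(2C_2)$, $\alpha_1=\alpha\operatorname{sign}(\gamma)$ and $\alpha_2=\alpha A$. Since $\mathbb E\mathcal E_i^2=\sum_cw_c^2\,\mathbb E\kappa_1(Z_{c,i})=\chi(Q)+o(1)$,

$$\mathbb E(\hat S_i-S_i)^2=\mathbb E(\mathcal E_i-\alpha\Xi_i)^2\le\chi(Q)-\frac{\gamma_*^2}{4C_2}+o(1).$$

We now remove the conditioning. The pilot coordinates lie among the first $\sqrt d$ and are not corrected, so they contribute $O(d^{-1/2})$ to (1). If the procedure aborts, no correction is made. For any other history, $\|B_c\|\le2$ and $\|r_c\|,\|y_c'\|=O(\sqrt n)$. By (9) and Lemma 3.1, the conditional squared error is then at most $d^{O(1)}$. So the histories excluded by Lemma 3.3 contribute $o(1)$. The error bound follows with $\delta=\gamma_*^2/(8C_2)$.

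It remains to check unbiasedness. The uncorrected estimate is unbiased. Given $T$ and any non-aborting pilot history, $\Psi_i$ has mean zero and $\hat F_i$ has mean $F_i(Z)$. Let $T_i$ be row $i$ of $T$, and let $u$ be a unit vector in the range of $P$. By (7),

$$\sqrt{d'}\;\mathbb E\big[\langle T_i,u\rangle\,W_{m,i}(Z(r_c))\big]=\Pi_m(u,r_c)\;\mathbb E\big[Z(u)_i\,W_{m,i}(Z(u))\big]=0,$$

because spherical harmonics of degrees $1$ and $m$ are orthogonal. Since $T_i$ lies in the range of $P$, we get $\mathbb E[\Xi_iT_i]=0$. The correction therefore adds no bias. ∎

## Appendix E: Proofs of the Lower Bounds

The first lemma gives a single input distribution that is hard for many functions at once. This is needed because the inputs are chosen before the rotation.

**Lemma E.1.** *Let $\mu$ be a probability measure, and let norms refer to $L^2(\mu)$. Let $\mathcal F$ be a space of mean-zero functions, of dimension at most $N$, with $\|g\|_\infty\le\sqrt N\|g\|$ for all $g\in\mathcal F$. Suppose $\epsilon=(N^2/n)^{1/3}\le\frac12$.*

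*Then there is a distribution of $(x_1,\dots,x_n)$ such that, for all $z\in L^2(\mu)$, all $\lambda\in\mathcal F+\mathbb R$, all encoders $Y_c=Y_c(x_c)$ and all estimators $\hat S(Y_1,\dots,Y_n)$,*

$$\frac1n\mathbb E\Big(\hat S-\sum_cz(x_c)\Big)^2\ge\frac1n\sum_c\mathcal M_c(z+\lambda)-\|\lambda\|^2-C\epsilon\big(\|z\|^2+\|\lambda\|^2\big).$$

*Here $\mathcal M_c(f)=\mathbb E_\mu\operatorname{Var}_\mu(f\mid Y_c)$, and $C$ is an absolute constant.*

*Proof.* Centering $\lambda$ leaves $\mathcal M_c$ unchanged and does not increase $\|\lambda\|$, so assume $\lambda\in\mathcal F$. Let $(g_l)$ be an orthonormal basis of $\mathcal F$, and let $r=\epsilon/N$.

Draw independent $\theta_l$ with density $r^{-1}\cos^2(\pi\theta_l/2r)$ on $[-r,r]$. This density vanishes at the endpoints and has Fisher information $\pi^2/r^2$. The function $g_\theta=\sum_l\theta_lg_l$ satisfies $\|g_\theta\|_\infty\le\epsilon$. Given $\theta$, draw the $x_c$ independently from $(1+g_\theta)\mu$.

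Let $R$ be the derivative of the joint log-density with respect to $\theta$, in the direction of the coefficient vector of $\lambda$. It equals $\sum_c\lambda_\theta(x_c)$ plus a function of $\theta$, where $\lambda_\theta=\lambda/(1+g_\theta)$. Integrating over $\theta$ gives $\mathbb E[R\mid x_1,\dots,x_n]=0$. Given $\theta$, the terms $\lambda_\theta(x_c)$ are independent and centered. Hence

$$\mathbb ER^2\le\Big(\frac{\pi^2}{r^2}+\frac n{1-\epsilon}\Big)\|\lambda\|^2\le n(1+C\epsilon)\|\lambda\|^2 .$$

Let $\mathcal E=\sum_cz(x_c)-\hat S$, which we may assume is square-integrable. It is a function of the inputs, so $\mathbb E\mathcal E^2=\mathbb E(\mathcal E+R)^2-\mathbb ER^2$.

Now $\mathcal E+R$ equals $\sum_c(z+\lambda_\theta)(x_c)$ plus a function of $\theta$ and the messages. Given $\theta$ and the messages, the inputs are independent. Therefore

$$\mathbb E(\mathcal E+R)^2\ge\sum_c\mathbb E\operatorname{Var}\big((z+\lambda_\theta)(x_c)\mid\theta,Y_c\big)\ge(1-\epsilon)\sum_c\mathbb E\,\mathcal M_c(z+\lambda_\theta).$$

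The last step holds because an expected conditional variance is a least mean squared error, and $1+g_\theta\ge1-\epsilon$. Finally, $\sqrt{\mathcal M_c}$ is a seminorm bounded by $\|\cdot\|$, and $\|\lambda_\theta-\lambda\|\le2\epsilon\|\lambda\|$. ∎

The next lemma shows that, with scalar encoders, a client's other coordinates reveal little about a given one.

**Lemma E.2.** *Fix a polynomial $\Lambda$. Let $Z$ be uniform on the sphere of radius $\sqrt d$, and let $Y$ be any scalar BSQ encoding of $Z$. Then, uniformly over the encoders,*

$$\frac1d\sum_i\mathbb E\operatorname{Var}(\Lambda(Z_i)\mid Y)\ge\mathcal D(\Lambda)-o(1).$$

*Proof.* Let $M=\sup_{|z|<t}|\Lambda(z)|$. Fix $s\ge2$ and split the coordinates into blocks of size $s$, discarding fewer than $s$ of them.

For a block $I$, reveal all coordinates outside $I$. This can only lower the error. They carry information about $Z_I$ only through $\|Z_I\|^2$. So it suffices to bound the error of estimating $\Lambda(Z_i)$, for $i\in I$, from $Y_I$ and $\|Z_I\|^2$.

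The optimal estimator has zero loss on exact coordinates and loss at most $4M^2$ on the others. As $d\to\infty$, $Z_I$ converges in total variation to $s$ independent standard normals. We may thus work with normals, at a cost of $o(1)$ that is uniform over the encoders.

Condition on the positions and values of the exact coordinates. The others, $G_1,\dots,G_{s'}$, are independent truncated normals, and they remain independent given their messages $Y$. Suppose $s'\ge1$, and let $R=\sum_jG_j^2\in[0,st^2]$. With $h$ denoting differential entropy,

$$\sum_{j\ge2}I(G_j;R\mid Y)\le I(G_2,\dots,G_{s'};R\mid Y)=h(R\mid Y)-h(G_1^2\mid Y_1)\le\log(st^2)-h(G_1^2)+\log K .$$

This is $O(\log s)$, since $h(G_1^2)$ is a finite constant. By Pinsker's inequality, learning $R$ lowers the mean squared error for $\Lambda(G_j)$ by at most $2M^2I(G_j;R\mid Y)$. For $j=1$ it lowers it by at most $M^2$.

Without $R$, the expected total error in the block is at least $s\,\mathcal D(\Lambda)$. The error per coordinate is therefore at least $\mathcal D(\Lambda)-O(\log s/s)-o(1)$. Let $d\to\infty$ and then $s\to\infty$. ∎

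For both theorems, use Lemma 2.1 to fix a polynomial $\lambda$ such that $\Lambda=\mathrm{id}+\lambda$ satisfies

$$\mathcal D(\Lambda)-\mathbb E\lambda(G)^2\ge\chi^*-\eta/2.\tag{11}$$

**Proof of Theorem 4.1.** Choose $l\ge1$ with $\deg\lambda\le l$, and set $k=2l+1$. Let $\mu$ be uniform on the unit sphere, and let $\mathcal F$ consist of the mean-zero polynomials of degree at most $l$ on it. Its dimension is at most $N=(d+1)^l$.

By rotation invariance, the squares of an orthonormal basis of $\mathcal F$ sum to the constant $\dim\mathcal F$. Hence $\|g\|_\infty\le\sqrt N\|g\|$ on $\mathcal F$. For $n\ge d^k$ we have $N^2/n=O(1/d)$.

Draw the inputs from the distribution of Lemma E.1, independently of the seed, and condition on the seed. For each $i$, apply the lemma with $z(x)=\sqrt d\,(Tx)_i$, the function $\lambda\circ z$, and the clients' entire messages. Averaging over $i$ and using (1) and Lemma E.2, the expectation of $n\cdot\mathit{NMSE}$ over the inputs is at least

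$$\mathcal D(\Lambda)-\mathbb E\lambda(G)^2-o(1).$$

Here we used that the moments of a spherical coordinate converge to those of $G$. By (11), some fixed inputs satisfy the claimed bound when $d$ is large. ∎

**Proof of Theorem 4.2.** Let $N=\lfloor n^{1/3}\rfloor$. Draw $v_1,\dots,v_N$ uniformly from the unit sphere, independently of one another and of the seed. Let $\mu$ be uniform on these points, and let $\mathcal F$ contain all mean-zero functions on them. Draw the inputs as in Lemma E.1.

Condition on the points and the seed. For coordinate $i$, apply the lemma with the same $z$ and $\lambda\circ z$ as above, but with only the messages $Y_{c,i}$. Write $z_l=z(v_l)$. Whatever the encoder, $Y_{c,i}$ takes at most $K$ values on the points with $|z_l|<t$. With $M$ as in Lemma E.2,

$$\mathcal M_c(\Lambda\circ z)\ge\min_{r\in[-M,M]^K}\frac1N\sum_{l=1}^N\min_j(\Lambda(z_l)-r_j)^2\,\mathbf 1_{|z_l|<t}.$$

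Given the seed alone, the $z_l$ are independent spherical coordinates. The summands are bounded and uniformly Lipschitz in $r$. A finite net for $r$ and Chebyshev's inequality show that, as $N,d\to\infty$, the expectation of the right side tends to $\mathcal D(\Lambda)$. Also $\mathbb E\|\lambda\circ z\|^2\to\mathbb E\lambda(G)^2$. Averaging over $i$ and using (1) and (11) completes the proof. ∎
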